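\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Cycle}{\mathsf{Cycle}}
\newcommand{\Gather}{\mathsf{Gather}}
\newcommand{\Power}{\mathsf{Power}}
\newcommand{\Read}{\mathsf{Read}}

\title{Long-Horizon Backward Induction Is Undecidable\\ on Open Sets of Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalised repeated game repeats a finite game of perfect information in which some terminal histories end the relationship. The standard example is the centipede game, whose players never cooperate however long the horizon is. This paper shows that, when players maximise undiscounted total payoffs, no algorithm can tell which games suffer from this finite horizon paradox, and that discarding exceptional payoffs does not help. From any two-counter machine we compute a six-player constituent game and a ball of payoffs of positive radius. For almost all payoffs in the ball, the subgame perfect equilibrium is unique at every horizon. It is cooperative in all but boundedly many final periods if the machine accepts, and never cooperative otherwise. The proof computes with huge numbers that are known only up to constant factors. For rational payoffs and a fixed tie-breaking rule, we also show that backward induction is eventually periodic, with a computable period, for two players, and undecidable for three. Openness is proved only for six players.
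\end{abstract}

\section{Introduction}

Backward induction tells the players of Rosenthal's centipede game \cite{centipede} to stop at once, and Selten's chain store \cite{chainstore} never to fight, no matter how many periods lie ahead. Rubinstein \cite{br} discusses such predictions under the name of the finite horizon paradox. Sakahara and Sato \cite{SS} place these examples in a single class, the \emph{generalised repeated games}, in which a constituent game is played again and again but only some of its terminal histories lead to a further period. They give a condition, dynamic consistency, under which the one-period equilibrium persists at every horizon. They note that a bonus which violates it can make the centipede players continue. They then study the equilibria that appear when players cannot tell huge numbers apart.

Their framework raises a prior question: which constituent games suffer from the paradox? For strategic games repeated without termination, Beno\^{\i}t and Krishna \cite{BK} obtain a folk theorem under conditions that can be read off the stage game. One might hope for a criterion of this kind here, at least for generic payoffs, where the equilibrium is unique.

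The present paper shows that there is no computable criterion. With six players who maximise total payoffs, backward induction can carry out an arbitrary computation and switch to cooperation exactly when that computation accepts. It continues to do so when every payoff of every player is perturbed independently, within a radius that can be computed beforehand. Consequently, every effective sufficient condition for the paradox overlooks a whole open set of paradoxical games.

Undecidable questions about equilibria are known. Ummels and Wojtczak \cite{UW} find them in stochastic games, and Brice, Raskin and van den Bogaard \cite{BRB} in energy games. These results concern infinite horizons and ask whether one of the many equilibria of an exactly specified game has a prescribed property. Renault and Ziliotto \cite{RZ} show that the sets of discounted equilibrium payoffs of a stochastic game can diverge, robustly to perturbations of the payoffs, but they do not address computability.

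The closest mathematical work concerns dynamical systems, since backward induction acts on continuation payoffs as a piecewise translation. Asarin, Maler and Pnueli \cite{AMP} prove that reachability for systems with piecewise constant derivatives is decidable in dimension two and undecidable in dimension three. Their simulation uses exact slopes. Asarin and Bouajjani \cite{AB} and Bournez, Gra\c{c}a and Hainry \cite{BGH} show that, on bounded domains, robustness to noise makes reachability decidable. Henzinger and Raskin \cite{HR} show that undecidability in hybrid systems survives a blurring of trajectories. On unbounded domains, Gra\c{c}a, Campagnolo and Buescu \cite{GCB} simulate machines robustly by analytic maps that contract errors at every step.

A translation contracts nothing. A payoff error of $\varepsilon$ per period becomes an error of order $\varepsilon t$ after $t$ periods, which destroys a counter stored in the usual way. The construction below therefore stores only the order of magnitude of one huge number, and treats numbers of bounded ratio as indiscernible. Its main ingredient is a closed path along which the unknown errors cancel identically. This path makes it possible to multiply an order of magnitude by exactly $2$, $1/2$, $3/2$ or $2/3$, whatever the perturbation is.

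\section{Generalised Repeated Games}

The model is that of Sakahara and Sato \cite{SS}, with all players present in every period. We work in ordinary mathematics and with ordinary finite horizons. Players compare total payoffs, which is what the overtaking criterion amounts to at such a horizon. Throughout, $|\cdot|$ denotes the maximum norm.

\begin{defn}
A \emph{constituent game} $\Gamma$ consists of a finite set $I$ of players, a finite tree with perfect information and no chance moves, a subset $C$ of the set $Z$ of terminal histories, and payoffs $U\colon Z\to\R^I$. Members of $C$ are called \emph{connected}. In the \emph{$\tau$-repeated game} $\Gamma^\tau$, the tree is played until a terminal history outside $C$ occurs or $\tau$ periods have passed. Each player receives the sum of his payoffs.
\end{defn}

For $v\in\R^I$, let $\Gamma[v]$ be the one-period game which pays $U(z)+v$ at $z\in C$ and $U(z)$ at $z\notin C$. An \emph{$\varepsilon$-solution} of $\Gamma[v]$ is a pure strategy profile in which every action chosen is within $\varepsilon$ of the best one for the mover, given the later choices.

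\begin{defn}
An \emph{$\varepsilon$-orbit} is a sequence $(z^t,v^t)_{t\ge1}$ such that $z^t$ is the outcome of an $\varepsilon$-solution of $\Gamma[v^{t-1}]$ and $v^t$ is its payoff in that game, where $v^0=0$. \emph{The orbit} of $\Gamma$ is the $0$-orbit in which ties are broken by a fixed order of the actions at each node.
\end{defn}

The index $t$ counts the remaining periods. The orbit describes a subgame perfect equilibrium of $\Gamma^\tau$ with payoff $v^\tau$, whose path is $z^\tau,z^{\tau-1},\dots$ up to the first unconnected term. An $\varepsilon$-orbit describes players who overlook differences of at most $\varepsilon$, and whose choices depend only on the node and the remaining time.

Call $U$ \emph{generic} if, for each player $i$, the numbers $U_i(z)$, $z\in Z$, are linearly independent over $\mathbb{Q}$. The other payoffs lie in countably many hyperplanes.

\begin{prop}\label{generic}
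If $U$ is generic, then every $\Gamma^\tau$ has a unique subgame perfect equilibrium, and the orbit describes it.
\end{prop}

\begin{proof}
By induction on $\tau$, it suffices to show that no player is indifferent between distinct $z,z'$ in $\Gamma[v^{\tau-1}]$. This is clear if both or neither are connected. If only $z$ is connected, the difference is $U_i(z)+v_i^{\tau-1}-U_i(z')$. Since $v_i^{\tau-1}$ is a sum of payoffs of player $i$, this is an integer combination in which $U_i(z)$ has a positive coefficient.
\end{proof}

\begin{ex}[Centipede Game]
In the numerical example of \cite{SS}, player 1 stops with payoffs $(0,0)$ or passes. Player 2 then stops with $(-1,3)$ or chooses the only connected history, which pays $(2,2)$. Here $v^t=0$ for all $t$, and play always stops at once. Now add $2$ to every payoff. Then $v^1=(2,2)$, and $z^t$ is the connected history for all $t\ge2$. The two games agree strategically when played once, but only the first displays the paradox.
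\end{ex}

A \emph{two-counter machine} has finitely many states and two counters, which start at zero. In each non-halting state it jumps, or increments a counter, or tests a counter for zero and decrements it if it is positive. The next state may depend on the test. A halting state either accepts or rejects. The set of machines that never halt is not recursively enumerable (Minsky \cite{Minsky}).

\begin{thm}\label{main}
From a two-counter machine $M$ and a rational $\eta\in(0,1/2)$, one can compute a six-player constituent game with rational payoffs $U^0$, terminal histories $c^*\in C$ and $d^*\notin C$, and a rational $\varepsilon>0$, such that the following holds for all payoffs $U$ with $|U-U^0|\le\varepsilon$.

Every player receives at least $1-\eta$ at $c^*$. All payoffs at $d^*$ and at the other connected histories are at most $\eta$ in absolute value. Every $\varepsilon$-orbit satisfies the following.
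\begin{enumerate}[(i)]
\item If $M$ accepts, then $z^t\in C\setminus\{c^*\}$ up to some time, and $z^t=c^*$ afterwards.
\item If $M$ rejects, then $z^t\in C\setminus\{c^*\}$ up to some time, and $z^t=d^*$ afterwards.
\item If $M$ never halts, then $z^t\in C\setminus\{c^*\}$ for all $t$.
\end{enumerate}
\end{thm}

By Proposition \ref{generic}, this describes the unique subgame perfect equilibrium for almost every $U$ in the ball. In case (i), the players cooperate in all but boundedly many final periods, and their payoffs per period tend to $U(c^*)$. In case (ii), every sufficiently long game ends in its first period, as the centipede game does. In cases (ii) and (iii), nobody earns more than $\eta$ per period at any horizon.

Call a game with a distinguished history $c^*$ \emph{eventually cooperative} if its orbit has $z^t=c^*$ for all large $t$, and \emph{paradoxical} if it has $z^t\ne c^*$ for all $t$. A \emph{ball of games} is a ball of payoffs, with rational centre and positive rational radius, on a fixed six-player tree with given $C$ and $c^*$.

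\begin{cor}\label{cor}
\begin{enumerate}[(a)]
\item No algorithm distinguishes the balls in which all games are eventually cooperative from those in which all games are paradoxical.
\item Every recursively enumerable set of paradoxical games with rational payoffs is disjoint from some ball of paradoxical games.
\item If ZFC is consistent, one can write down a ball of paradoxical games such that ZFC does not prove that it contains even one paradoxical game.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{main} to machines whose halting states all accept. If (a) or (b) failed, one could enumerate those that never halt. For (c), let $M$ search for a contradiction in ZFC and accept if it finds one. Theorem \ref{main} is a theorem of ZFC, so a proof that the ball contains a paradoxical game would prove the consistency of ZFC. This is excluded by G\"odel's second incompleteness theorem.
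\end{proof}

The next three sections prove Theorem \ref{main}.

\section{Programs and Their Games}

Let us first replace games by simple programs, which act imprecisely on four real registers $x=(x_1,\dots,x_4)$.

A \emph{box} is a product of closed intervals with rational or infinite ends. It \emph{surely contains} $x$ if each coordinate of $x$ lies in its interval, at distance at least $1/2$ from the ends. It \emph{surely excludes} $x$ if some coordinate is at distance at least $1/2$ from its interval.

\begin{defn}
A \emph{program} has finitely many states, including a start state and two final states, accept and reject. Each non-final state $q$ has a finite list of \emph{instructions} $(J,u,q')$, where $J\subseteq\R^4$ is a box, $u\in\mathbb{Q}^4$, and $q'$ is a state. The last box of each list is $\R^4$.
\end{defn}

\begin{defn}
An \emph{$\varepsilon$-run} begins in the start state with $x=0$ and continues unless it reaches a final state. It obeys three rules.
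\begin{enumerate}[(R1)]
\item It executes an instruction of the current state whose box does not surely exclude $x$, and such that no earlier box in the list surely contains $x$.
\item Executing $(J,u,q')$ adds to $x$ a vector within $\varepsilon$ of $u$ and changes the state to $q'$.
\item Each instruction with $q'=q$ has a \emph{drift} $\tilde u$, with $|\tilde u-u|\le\varepsilon$, which is fixed throughout the run. Any $n$ consecutive executions of it add $n\tilde u$ to $x$, with an error of at most $1$.
\end{enumerate}
\end{defn}

Rule (R3) expresses that the errors, although unknown, are systematic.

\begin{prop}\label{implement}
From a program and a rational $\eta\in(0,1/2)$, one can compute a six-player constituent game with rational payoffs $U^0$, histories $c^*\in C$ and $d^*\notin C$, and a positive integer $G$, with the following properties. Let $\varepsilon\le1/10$ and $|U-U^0|\le\varepsilon$. Then $U/G$ satisfies the payoff bounds of Theorem \ref{main}. Every $\varepsilon$-orbit determines an $\varepsilon$-run, and $z^t\in C\setminus\{c^*\}$ as long as the run lasts. If the run accepts, all later $z^t$ equal $c^*$. If it rejects, they all equal $d^*$.
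\end{prop}

\begin{proof}
Player $0$ is the \emph{chair}, players $1,\dots,4$ carry the registers, and player $5$, the \emph{clerk}, carries the state. Give the states distinct codes $\code{q}\in\{0,10,20,\dots,A\}$, with $0$ for the start and $A$ for accept. To \emph{stop for $\lambda$} is to choose an unconnected terminal history that pays $\lambda$ to the mover and $0$ to everyone else.

\emph{The tree.} Each instruction $(J,u,q')$ of a state $q$ gives two connected histories $c^+,c^-$, called \emph{working histories}. They pay $u_j$ to player $j=1,\dots,4$, and $c^\pm$ pays $\code{q'}-\code{q}\pm1$ to the clerk. The chair's payoffs at working histories are distinct integers, at least $2$, and higher for earlier instructions in a list. Let $L$ be an integer above all of them, and put $K=A+10$. Attach to $c^+$ and $c^-$ the boxes
\[
J\times[\code q-3,\code q+1]\qquad\text{and}\qquad J\times[\code q-1,\code q+3].
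\]
A working history $c$ with box $\prod_{j=1}^5[l_j,r_j]$ lies in a subtree of its own, called its \emph{block}. First the clerk stops for $l_5+U^0_5(c)=\code{q'}-2$ or passes. If he passes, the chair chooses one of the following branches.
\begin{itemize}
\item In the main branch, each player $j\in\{1,\dots,4\}$ with finite $l_j$ in turn stops for $l_j+U_j^0(c)$ or passes. If all pass, the outcome is $c$.
\item For each $j\in\{1,\dots,5\}$ with finite $r_j$ there is a side branch, in which $j$ stops for $r_j-K$ or chooses a \emph{decoy}. A decoy is connected, and pays $L$ to the chair and $-K$ to the others.
\end{itemize}
At the root, the chair chooses a block, or $d^*$, or a cooperative branch. The history $d^*$ pays $1$ to the chair, $-10$ to the clerk and $0$ to the others. In the cooperative branch, the clerk stops for $G+A-5$ or chooses $c^*$, which pays $G$ to everyone. Choose $G>L$ so large that the payoff bounds hold.

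\emph{One block.} Since $3\varepsilon<1/2$, no mover in an $\varepsilon$-solution forgoes a gain of $1/2$ computed from $U^0$ and $v$. Suppose that $v_0\ge0$ and $v_5\le A$. The clerk would rather stop at the top of a block than allow a decoy. Thus the outcome of the block of $c$ is either $c$, in which case we call $c$ \emph{available}, or a stop.

If the box surely contains $(v_1,\dots,v_5)$, then all side branches end in stops and the main branch ends in $c$. The chair takes the main branch and the clerk passes, so $c$ is available. If $v_j\le l_j-1/2$ for some $j$, then $j$ would rather stop than allow $c$. If $v_j\ge r_j+1/2$, then a side branch ends in a decoy, which the chair prefers to $c$. Hence $c$ is unavailable when its box surely excludes $(v_1,\dots,v_5)$.

\emph{The orbit.} Say that $v$ represents the state $q$ and the registers $(v_1,\dots,v_4)$ if $v_0\ge0$ and $|v_5-\code q|\le5/2$. The vector $0$ represents the start of a run. Let $v$ represent a non-final state $q$. The cooperative branch ends in a stop, and the working histories of other states are unavailable. If the box of an instruction of $q$ surely contains the registers, then at least one of its two histories is available. This applies in particular to the last instruction. The chair takes his favourite available history, which gives (R1) and (R2). If it is $c^+$, then $v_5-\code q\le1+3\varepsilon$, because no decoy was offered. If it is $c^-$, then $v_5-\code q\ge-1-3\varepsilon$, because the clerk passed. In both cases the new vector represents $q'$.

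For (R3), let $q'=q$ and define $\theta\in(0,1)$ by $\theta U_5(c^+)+(1-\theta)U_5(c^-)=0$. This is the averaging used for sliding motions (Filippov \cite{Filippov}). If $n$ consecutive executions use $c^+$ exactly $n_+$ times, then $v$ changes by
\[
n\bigl(\theta U(c^+)+(1-\theta)U(c^-)\bigr)+(n_+-\theta n)\bigl(U(c^+)-U(c^-)\bigr).
\]
The clerk's coordinate changes by at most $5$, so $|n_+-\theta n|\le3$. In the register coordinates the second term is therefore at most $6\varepsilon\le1$, and the first supplies the drift.

If $v$ represents accept, then the clerk allows $c^*$ and the chair chooses it. As $v_0$ and $v_5$ increase, this is repeated forever. If $v$ represents reject, then every block and the cooperative branch end in stops, so the chair chooses $d^*$. The next vector is $U(d^*)$, at which the same happens again.
\end{proof}

\section{Operations on Huge Numbers}

Write the registers as a \emph{fast} pair $a=(a_1,a_2)$ and a \emph{slow} pair $b=(b_1,b_2)$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, which do not depend on the machine, the run or $\varepsilon$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Throughout, $\varepsilon$ is below a sufficiently small absolute constant $\varepsilon_0\le1/100$.

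Routines are described in words. ``Add $u$ until $J$'' is a single state, whose first instruction has box $J$, adds $0$ and leaves, and whose second adds $u$ and stays. An instruction that merely tests a condition moves each register by at most $\varepsilon$. At most three such tests follow one another, and their errors are counted with the preceding move. With this convention, a test gives the correct answer whenever its condition holds or fails by a margin of $1$.

\subsection{Double Laps}

Let $V_0=(1,0)$, $V_1=(0,1)$, $V_2=(-1,0)$ and $V_3=(0,-1)$, with indices modulo $4$, and put $w_j=V_{j+1}-V_j$. The \emph{double lap} goes round this square once in each direction:
\[
V_0\to V_1\to V_2\to V_3\to V_0\to V_3\to V_2\to V_1\to V_0 .
\]
The direction $w_j$ is used from $V_j$ to $V_{j+1}$ in the first lap, and from $-V_{j+1}$ to $-V_j$ in the second. The directions occur in the order $j=0,1,2,3,1,0,3,2$.

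The errors in the two uses of $w_j$ will cancel, provided that the same instructions serve for both. The program therefore cannot remember which lap it is in while it moves, and must find this out afterwards. A point $\xi\in\R^2$ is steered by four \emph{legs}, where leg $j$ is the following.
\begin{quote}
Take steps with label $w_j$ until $V_j\cdot\xi\le0\le V_{j+1}\cdot\xi$. Take one step with label $10V_j$, called the \emph{probe}. If now $V_j\cdot\xi\ge0$, proceed as in the first lap, and otherwise as in the second.
\end{quote}
Steps will be realised in two ways, so the next lemma lets each step have a \emph{size}.

\begin{lemma}\label{lap}
There is an absolute integer $c_0$ with the following property. Let $|\tilde w_j-w_j|\le\delta\le1/100$ for all $j$. Let $e\ge1$ and $Y\ge c_0e$, and let $\xi$ start within $e$ of $(Y,0)$. Suppose that the following hold for as long as the earlier steps have total size at most $9Y$.
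\begin{enumerate}[(a)]
\item Each step has a size $\sigma\in[1,e]$, which is at least half the preceding size. If its label is $u$, it moves $\xi$ by $\sigma u$ with error at most $\sigma/2$.
\item Consecutive steps with label $w_j$ and total size $\Sigma$ move $\xi$ by $\Sigma\tilde w_j$ with error at most $e$.
\end{enumerate}
Then the eight edges are traversed in order, with $|\xi|\asymp Y$ throughout. The total size on the $k$-th edge is $\gamma_kY+O(e)$, where $\gamma_k=1+O(\delta)$ depends only on the $\tilde w_j$. The total size of all steps lies in $[7Y,9Y]$. At the end, $|\xi_1-Y|\le c_0e$, and $|\xi_2|$ is at most five times the size of the last step.
\end{lemma}

\begin{proof}
Consider first an ideal point that starts at $(Y,0)$, moves exactly along the $\tilde w_j$, and turns exactly on the axes. Put
\[
\rho_j=\frac{V_{j+1}\cdot\tilde w_j}{-V_j\cdot\tilde w_j}.
\]
Motion along $\tilde w_j$ takes $\lambda V_j$ to $\rho_j\lambda V_{j+1}$, and takes $-\lambda V_{j+1}$ to $-\rho_j^{-1}\lambda V_j$. The first lap multiplies the distance from the origin by $\rho_0\rho_1\rho_2\rho_3$, and the second divides it by the same number. Hence the ideal point returns exactly to $(Y,0)$. Its $k$-th edge is $\gamma_kY$ times the relevant $\tilde w_j$, where $\gamma_k=1+O(\delta)$ and $0.9\le\gamma_k\le1.1$.

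Suppose that $\xi$ begins the $k$-th edge within $De$ of the ideal vertex, and that $Y$ is large compared with $(D+1)e$. By (b), it stays within $(D+1)e$ of the ideal motion along that ray. The stopping test fails while $\Sigma\le\gamma_kY-2(D+2)e$, and succeeds once $\Sigma\ge\gamma_kY+2(D+2)e$. Thus $\xi$ stops within $O((D+1)e)$ of the next ideal vertex, and the probe moves it by at most $11e$.

It remains to check the answer given after the probe. Let $\sigma$ be the size of the last step before the probe, and $\sigma'\ge\sigma/2$ the size of the probe. In the first lap, $V_j\cdot\xi\ge-1-3\sigma/2$ at the stop, because the preceding test failed. The probe adds at least $19\sigma'/2$, which makes $V_j\cdot\xi\ge1$. In the second lap, $V_j\cdot\xi\le-Y/2$ even after the probe. So the lap is identified correctly.

Eight applications of this argument, starting from $D=1$, give the estimates when $c_0$ is large. In particular, the total size never exceeds $9Y$, so (a) and (b) remain in force. On the last edge, $|\xi_2|\le1+3\sigma/2$ at the stop, and the probe adds at most $\sigma'/2$. The sum is at most $5\sigma'$.
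\end{proof}

If the steering is interrupted, the same proof shows that $|\xi|\asymp Y$ and that the total size so far is at most $9Y$.

\subsection{Cycles}

Say that $a$ is \emph{at rest with amplitude $y$} if $a_1=y$ and $|a_2|\le6$. Put $B=12c_0+2$. For $u\in\mathbb{Z}^2$, the routine $\Cycle_\pm(u)$ steers $a$ through a double lap and then adds $\pm B$ to $a_1$. In leg $j$, it adds $(w_j,u)$ to $(a,b)$ until the stopping condition holds, and the probe adds $(10V_j,0)$. A program may contain several copies of this routine, each with its own states.

\begin{lemma}\label{cycle}
Let a copy of $\Cycle_\pm(u)$ start at rest with amplitude $y\ge50B$. It ends at rest with an amplitude $y'$ satisfying $B/2\le\pm(y'-y)\le3B/2$. It moves $b$ by $8y\hat u+O(1+|u|)$, where $\hat u=u+O(\varepsilon(1+|u|))$ is the same for all executions of that copy in the run.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lap} with all sizes equal to $1$, with $e=6$, and with the fast parts of the four drifts as the $\tilde w_j$. Apart from the term $\pm B$, the amplitude changes by at most $6c_0+1=B/2$. The $k$-th edge consists of $\gamma_ky+O(1)$ executions of one instruction, whose drift has a slow part $\tilde u_k$ within $\varepsilon$ of $u$. By (R3), we may take $\hat u=\frac18\sum_k\gamma_k\tilde u_k$.
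\end{proof}

The amplitude thus changes by a bounded amount per cycle. A single lap would in general change it by a multiple of $y$.

Define the \emph{size} of a cycle to be $8y$. Suppose that consecutive cycles of the same sign, each starting with amplitude at least $50B$, take the amplitude from $y$ to $y'$. Lemma \ref{cycle} gives
\begin{equation}\label{size}
\text{number of cycles}\asymp|y'-y|,\qquad \text{total size}\asymp|y'^2-y^2|.
\end{equation}

A \emph{slow lap} of sign $\pm$ steers $b$ through a double lap, with $\Cycle_\pm(u)$ as the step of label $u$. Leg $j$ uses one copy of $\Cycle_\pm(w_j)$ in both laps. Cycles will only be started with amplitude at least a large constant $R$.

\begin{lemma}\label{slow}
There is a constant $c_1\ge1$, the same for all large $R$ and small $\varepsilon_0$, with the following property. Let a slow lap start at rest with amplitude $y$, with $b_1=Y$ and $|b_2|\le100y$. Suppose that the amplitude is at most $\bar y$ as long as the total size is at most $9Y$, and that $Y\ge c_1\bar y$. Then $|b|\asymp Y$ throughout, and the total size is at most $9Y$. If the lap is completed, its total size is at least $7Y$, it changes $b_1$ by at most $c_1\bar y$, and it ends with $|b_2|$ at most $40$ times the initial amplitude of its last cycle.
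\end{lemma}

\begin{proof}
Apply Lemma \ref{lap} with $\tilde w_j=\hat w_j$ and with $e$ a large constant multiple of $\bar y$. Condition (a) follows from Lemma \ref{cycle}. The error in (b) is $O(1)$ per cycle, and there are $O(\bar y)$ cycles by \eqref{size}.
\end{proof}

The remaining constants can now be fixed. By \eqref{size}, there is $c_2\ge1$ such that the following holds for cycles of sign $+$ starting from amplitude $y$. The amplitude is at most $c_2\sqrt{y^2+Y}$ while the total size is at most $9Y$, and at least $c_2^{-1}\sqrt{y^2+Y}$ once it is at least $7Y$. Choose an integer $H\ge5(c_1c_2)^2$. Then choose an integer $R\ge50B$ so large, and $\varepsilon_0$ so small, that Lemma \ref{slow} applies and
\begin{equation}\label{kick}
\Cycle_\pm(u)\text{ moves $b$ by $8yu$ with error at most $y$, if $y\ge R$ and $|u|\le2H$.}
\end{equation}
From now on, implied constants may depend on $H$ and $R$.

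\subsection{Powers}

Say that a register \emph{holds} $X$ if it equals $X$ and the other three are at most $3$ in absolute value.

For a rational $g>0$, the routine $\Gather(x_j,g)$ is a single state. While some other register has $|x_k|\ge2$, it moves $x_k$ one unit towards $0$ and adds $g$ to $x_j$. Each such instruction lowers $\sum_{k\ne j}|x_k|$ by an amount within $3\varepsilon$ of $1$. Let $S$ be the initial value of this sum, and let $\varepsilon\le g/2$. The routine then ends with $|x_k|\le3$ for $k\ne j$, and
\begin{equation}\label{gather}
g(S-8)/3-1\ \le\ \text{increase of }x_j\ \le\ 3gS+1 .
\end{equation}

\begin{prop}\label{power}
For each $p\in\{2,\frac12,\frac32,\frac23\}$ there is a routine $\Power(p)$ with the following property. If it is entered with $a_1$ holding $X$, and $X$ exceeds an absolute constant, then it ends with $a_1$ holding some $X'\asymp X^p$.
\end{prop}

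\begin{proof}
Every routine finishes with $\Gather(a_1,1)$, at a moment when $a_1>0$. By \eqref{gather}, it suffices to show that $|(a,b)|\asymp X^p$ at that moment.

The routines with $p>1$ use cycles of sign $-$, starting from amplitude $X$. They test $a_1\le R+1$ after every cycle, and finish as soon as the test succeeds. The routines with $p<1$ begin with $\Gather(b_1,1)$ and add $R+4$ to $a_1$. They then use cycles of sign $+$, starting from $b_1\asymp X$ and a bounded amplitude. In all cases, every cycle starts at rest with amplitude at least $R$.

\emph{The case $p=2$.} Repeat $\Cycle_-((1,0))$. The total size is $\asymp X^2$ by \eqref{size}, so $|b|\asymp X^2$ at the end by \eqref{kick}.

\emph{The case $p=1/2$.} Until $b_1\le0$, execute $\Cycle_+((-1,-1))$ if $b_2\ge0$ and $\Cycle_+((-1,1))$ otherwise. By \eqref{kick}, this keeps $|b_2|$ below a constant times the current amplitude, and each cycle lowers $b_1$ by an amount comparable to its size. Let $y$ be the final amplitude. The total size $\Sigma$ satisfies $X\lesssim\Sigma\lesssim X+y$. Hence $y\asymp X^{1/2}$ by \eqref{size}, and $|b|\lesssim y$ at the end.

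The other two routines repeat a \emph{round}, which contains one slow lap. Let $y_n$ be the amplitude and $Y_n$ the value of $b_1$ at the start of round $n\ge0$. At most two cycles separate successive slow laps, and their labels have second coordinate $0$. A cycle changes the amplitude by at most three per cent. So Lemma \ref{slow} and \eqref{kick} preserve the hypothesis $|b_2|\le100y$ from one slow lap to the next.

\emph{The case $p=3/2$.} A round is $\Cycle_-((H,0))$ followed by a slow lap. Here $y_0=X$ and $|Y_0|\le3$. If $Y_n\ge-3$, the first cycle of round $n$ makes $b_1\ge6Hy_n$, so Lemma \ref{slow} applies with $\bar y=y_n$. For a completed round, it gives
\[
6Hy_n\le Y_{n+1}-Y_n\le10Hy_n ,
\]
and the total size of the round is $\asymp Y_{n+1}$. Thus $y_n^2-y_{n+1}^2\asymp Y_{n+1}$, and
\[
Y_{n+1}^2-Y_n^2\ \asymp\ y_nY_{n+1}\ \asymp\ y_n(y_n^2-y_{n+1}^2)\ \asymp\ y_n^3-y_{n+1}^3 .
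\]
Let $n$ now be the round in which the routine finishes. Summation gives $Y_n^2-Y_0^2\asymp X^3-y_n^3$, so $|Y_n|\lesssim X^{3/2}$. This last round has total size $\lesssim|Y_n|+y_n\lesssim X^{3/2}$, and it ends with a bounded amplitude. By \eqref{size}, $y_n^2\lesssim X^{3/2}$, so $y_n\le X/2$ for large $X$. Hence $Y_n\asymp X^{3/2}$. The first cycle of the round moves $b$ by $O(X)$, so Lemma \ref{slow} gives $|b|\asymp X^{3/2}$ at the end.

\emph{The case $p=2/3$.} A round begins with a slow lap and $\Cycle_+((-2H,0))$. If now $b_1\le0$, the routine finishes. Otherwise the round ends with $\Cycle_+((H,0))$.

We show inductively that $Y_n\ge Hy_n$, which holds for $n=0$ when $X$ is large. Put $\bar y=c_2\sqrt{y_n^2+Y_n}$. Then $c_1\bar y\le2c_1c_2Y_n/\sqrt H\le Y_n$, so Lemma \ref{slow} applies. The amplitude $y$ after the slow lap satisfies
\begin{equation}\label{after}
y^2-y_n^2\asymp Y_n,\qquad y\le\bar y\le Y_n,\qquad c_1\bar y\le c_1c_2^2y\le Hy .
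\end{equation}
The lap thus changes $b_1$ by at most $Hy$. The next cycle lowers it by between $15Hy$ and $17Hy$. If the routine does not finish, then $b_1\ge-1$, and the last cycle raises it by between $7Hy$ and $10Hy$. Therefore $Y_{n+1}\ge Hy_{n+1}$ and
\[
4Hy\le Y_n-Y_{n+1}\le11Hy .
\]
A completed round has total size $\asymp Y_n$, and $y_{n+1}\asymp y$. It follows that
\[
Y_n^2-Y_{n+1}^2\ \asymp\ y_{n+1}Y_n\ \asymp\ y_{n+1}^3-y_n^3 .
\]
The numbers $Y_n$ are positive and fall by at least $4HR$ per round, so the routine finishes in some round $n$. In that round $Y_n\lesssim y$. By \eqref{after}, $y-y_n\lesssim1$, and $|b|\lesssim y$ at the end. Summation gives $Y_0^2-Y_n^2\asymp y_n^3-y_0^3$, where $Y_0\asymp X$, $Y_n\lesssim y_n$ and $y_0\lesssim1$. Hence $y\asymp y_n\asymp X^{2/3}$.
\end{proof}

Composing these routines gives $\Power(3)$ and $\Power(1/3)$ with the same property. Let $\Power(1)$ be the empty routine.

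\section{Computing with Orders of Magnitude}

The exponents in Proposition \ref{power} are exact, although the constant factors are unknown. On a logarithmic scale, the routines are therefore multiplications with bounded additive errors. To correct these errors, the program must read the logarithm modulo a fixed integer $P$.

The routine $\Read$ is entered with $b_1$ holding $X$. It adds a large absolute constant to $a_1$ and then performs rounds $k=1,2,\dots$ as follows.
\begin{quote}
Add $(-1,2,-1,0)$ until $a_1\le0$. Add $(1,-1,-1,0)$ until $a_2\le0$. If $b_1\le0$, execute $\Gather(a_1,1)$ and leave.
\end{quote}
The routine has separate states for each residue of $k$ modulo $P$, and so it has $P$ exits. Call the number of its last round the \emph{reading}. The program will contain only one copy of $\Read$.

\begin{lemma}\label{read}
Let $P\varepsilon\le1$. For each $\varepsilon$-run there is a number $\mu=2+O(\varepsilon)$ with the following property. Whenever $\Read$ is entered with $b_1$ holding a sufficiently large $X$, it ends with a reading $k$ such that $\mu^k\asymp X$, and with $a_1$ holding a number $\asymp\mu^k$.
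\end{lemma}

\begin{proof}
Let $r_k$ be the value of $a_1$ after round $k$, when $a_2=O(1)$. By (R3), $r_k=\mu_kr_{k-1}+O(1)$, where $\mu_k=2+O(\varepsilon)$ is determined by two drifts and depends only on $k$ modulo $P$. Dividing by $\mu_1\cdots\mu_k$ and summing a geometric series gives
\[
r_k=\mu_1\cdots\mu_k\,(r_0+O(1)).
\]
Put $\mu=(\mu_1\cdots\mu_P)^{1/P}$. Then $\mu_1\cdots\mu_k=\mu^k\exp(O(P\varepsilon))$. Since $r_0$ is large and bounded, $r_k\asymp\mu^k$.

The first $k$ rounds take $\asymp\mu^k$ instructions and lower $b_1$ by $\asymp\mu^k$. The last round therefore has $\mu^k\asymp X$. At its end, all registers are $O(\mu^k)$ and $a_1\asymp\mu^k$. The last claim follows from \eqref{gather}.
\end{proof}

Suppose that, after a reading $k$, the program executes $\Power(p)$ and $\Gather(b_1,2^s)$, and returns to $\Read$. Here $p\in\{1,2,3,\frac12,\frac13\}$ and $s\in\mathbb{Z}$ may depend on $k$ modulo $P$.

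\begin{lemma}\label{affine}
There is an absolute positive integer $c_*$ with the following property. Let $P\varepsilon\le1$ and $\varepsilon\le2^{-|s|-1}$. If $k\ge c_*$ and $pk+s\ge c_*$, then there is a next reading $k'$, and $|k'-(pk+s)|\le c_*$.
\end{lemma}

\begin{proof}
Since $|s|\varepsilon\le1$, we have $2^s\asymp\mu^s$. By Lemma \ref{read}, Proposition \ref{power} and \eqref{gather}, $\Read$ is entered again with $b_1$ holding a number $\asymp2^s\mu^{pk}\asymp\mu^{pk+s}$. For large $c_*$, all the numbers involved are large enough for these results to apply. Hence $\mu^{k'}\asymp\mu^{pk+s}$.
\end{proof}

It remains to express a machine as an affine map whose coefficients depend on a residue. This follows Minsky \cite{Minsky} and Conway \cite{Conway}, with the codes spaced out so that a bounded error can be removed by rounding.

\begin{proof}[Proof of Theorem \ref{main}]
Number the states of $M$ as $0,\dots,n-1$, with initial state $0$. Encode the counters $\alpha,\beta$ by $N=2^\alpha3^\beta$. One step of $M$ takes $(q,N)$ to $(q',pN)$, where $q'$ and $p\in\{1,2,3,\frac12,\frac13\}$ are determined by $q$ and by $N$ modulo $6$. Put
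\[
m=2c_*+3,\qquad P=6mn,\qquad \kappa(q,N)=m(nN+q).
\]
Say that an integer $k$ \emph{represents} $(q,N)$ if $d=k-\kappa(q,N)$ satisfies $|d|\le c_*+1$. In that case, the residue of $k$ modulo $P$ determines $d$, $q$ and $N$ modulo $6$.

The program acts as follows at the corresponding exit of $\Read$. If $q$ is a halting state, it accepts or rejects as $M$ does. Otherwise it executes $\Power(p)$ and $\Gather(b_1,2^s)$, with
\[
s=\lfloor m(q'-pq)-pd\rfloor ,
\]
and returns to $\Read$. Exits that correspond to no configuration lead to reject. Choose a positive rational $\varepsilon$ below $\varepsilon_0$, below $1/P$, and below $2^{-|s|-1}$ for each of the finitely many values of $s$.

If a reading $k$ represents a non-halting $(q,N)$, then
\[
\kappa(q',pN)-1<pk+s\le\kappa(q',pN).
\]
All codes are at least $m$, so Lemma \ref{affine} applies. The next reading therefore represents $(q',pN)$.

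The start state adds $2^{mn}$ to $b_1$ and enters $\Read$. Since $mn\varepsilon\le1$, we have $2^{mn}\asymp\mu^{mn}$. If $c_*$ was chosen large enough, the first reading is thus within $c_*$ of $mn=\kappa(0,1)$. By induction, the readings of every $\varepsilon$-run represent the successive configurations of $M$. The run accepts, rejects or continues forever exactly as $M$ does.

Apply Proposition \ref{implement} to this program, and divide $U^0$ and $\varepsilon$ by $G$. This rescales the orbits and leaves their terminal histories unchanged. The construction is computable, since apart from $M$ and $\eta$ it uses only finitely many absolute constants.
\end{proof}

\section{Games with Two or Three Players}

If robustness is not required, the number of players at which undecidability begins can be found exactly.

\begin{prop}\label{two}
For a two-player constituent game with rational payoffs, the sequence $(z^t)$ of the orbit is eventually periodic, and a preperiod and a period can be computed. In particular, $v^\tau/\tau$ converges to a computable rational vector.
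\end{prop}

\begin{proof}
Scale the payoffs to integers of absolute value at most $K$. The outcome of $\Gamma[v]$ depends only on comparisons of $v_1$ and $v_2$ with numbers in $[-2K,2K]$. If $C=Z$, it is constant. If some $v^t$ recurs, the orbit is eventually periodic. Assume that neither is the case. An unconnected outcome puts $v^t$ in a finite set, so $z^t\in C$ for all large $t$. Moreover $|v^t|\to\infty$, eventually by steps of length at most $K$.

Far from the origin, the plane consists of four quadrants, where both $|v_i|>2K$, separated by four half-strips. No step jumps over a half-strip, and within each quadrant the outcome is constant. In the negative quadrant, both players prefer every unconnected history to every connected one. The outcome there is unconnected, so the orbit eventually avoids that quadrant.

If the orbit eventually stays in one quadrant, then $z^t$ is eventually constant. Otherwise it visits the half-strips infinitely often. To cross a quadrant from one half-strip to the other, the constant step of that quadrant must reduce the large coordinate and enlarge the small one, in absolute value. So each quadrant can be crossed in only one direction. Since one quadrant is never crossed, there are finitely many crossings.

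Eventually, then, only one half-strip is visited, say one where $|v_2|\le2K$. An excursion from it can return only if the step in that quadrant reduces $|v_2|$. Hence $|v_2^t|\le3K$ for large $t$, while $v_1^t$ tends to $+\infty$ or to $-\infty$. From some time on, $v_2^t$ determines $z^{t+1}$ and $v_2^{t+1}$. As it takes finitely many values, $(z^t)$ is eventually periodic.

To compute a period, search for $t$ and $r\ge1$ such that $\Delta=v^{t+r}-v^t$ satisfies one of two conditions. The first is $\Delta=0$. The second is that $z^{t+1},\dots,z^{t+r}$ are connected, and that $\operatorname{sgn}(\Delta_i)v_i^s>2K$ whenever $\Delta_i\ne0$ and $t\le s\le t+r$. Either condition implies, by induction, that the same $r$ outcomes are repeated forever. Eventual periodicity guarantees that the search succeeds.
\end{proof}

\begin{prop}\label{three}
For three-player constituent games with rational payoffs, it is undecidable whether every term $z^t$ of the orbit is connected.
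\end{prop}

\begin{proof}
Take a two-counter machine with states $0,\dots,n-1$ and a non-halting initial state $0$. By inserting jumps, we may assume that each test leads to a higher-numbered state when it decrements than when it finds zero. In this proof, a stop pays $-2$ to everyone except the mover.

A transition from $q$ to $q'$ that changes the counters by $(d_1,d_2)$ is a connected history with payoffs $(d_1,d_2,q'-q)$. Just before it, player 3 may stop for $q'-1/2$. If it decrements counter $j$, then before that, player $j$ may stop for $-1/2$. If $q$ has two transitions, player 3 first chooses between their branches. Call the resulting subtree $T_q$.

Each non-halting state $q$ has a block. In it, player 3 stops for $-1$ or passes. Player 1 then chooses between $T_q$ and a side branch. In the side branch, player 3 stops for $q-n-1/2$ or chooses a connected decoy with payoffs $(2,0,-n-1)$. At the root, player 1 chooses a block.

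Let $v$ consist of the two counters and the state of the machine. If $v_3>q$, the side branch of block $q$ ends in the decoy. Player 1 would choose it, so player 3 stops at the top of the block. If $v_3<q$, player 3 refuses every connected history of the block. If $v_3=q$, he refuses only the decoy. Player $j$ then allows a decrement exactly when $v_j\ge1$, and player 3 chooses the decrement whenever it is allowed. So the outcome of this block is the correct transition.

That transition gives player 1 at least $0$, whereas every stop gives him at most $-1/2$. The orbit therefore reproduces the computation. It reaches an unconnected history exactly when the machine halts.
\end{proof}

\section{Concluding Remarks}

Dynamic consistency, in terms of total payoffs, says that the equilibrium of the constituent game pays zero. The orbit then stays at $0$, and a longer horizon changes nothing. Theorem \ref{main} shows how much can happen without this condition. Even for generic payoffs, a longer horizon may bring cooperation or immediate termination, and no computable bound tells how long one must wait to find out.

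Corollary \ref{cor}(c) gives a further sense to the distinction between finite and huge horizons. If ZFC is consistent, it has a model in which all games of that ball are eventually cooperative. The horizons at which they cooperate are nonstandard numbers of the model. What backward induction predicts for ``all sufficiently long'' games can thus depend on the number system, even when the players discern every payoff exactly.

The results have limits. The trees are large, and the radius of the ball depends on the machine. At non-generic payoffs, the theorem covers all $\varepsilon$-orbits, but not equilibria that break ties according to earlier periods. It does not cover a fixed discount factor below one, nor the simple sum and limit of means criteria of \cite{SS}, under which players ignore losses that grow with the horizon. It remains open whether undecidability on open sets already occurs with three, four or five players.

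\end{document}
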